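# The Price of Weak Supervision in SDU Learning from Adversarially Perturbed Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

SDU learning builds a binary classifier from similar pairs, dissimilar pairs and unlabeled points. Fan et al. (2024) introduced adversarial training for this problem. We ask how far its protection can be extended when every training point may also have been moved by a distance $\epsilon$. We compare the learner's error under test attacks of radius $r$ with the best possible error under attacks of radius $\rho$. With full labels, a ratio of $1$ is achievable once $\rho\ge r+2\epsilon$. We prove that no SDU learner achieves ratio $1$ for any $\rho$, even with unlimited data and known class-prior odds $\beta>1$. For $\rho\ge2(r+\epsilon)$, the optimal ratio is $\Theta(1+\epsilon/((\beta-1)\rho))$ in every norm and dimension. For pointwise learners, which do not see who was paired with whom, we find the exact constant when $r=0$, the norm is $\ell_\infty$ and the dimension tends to infinity:
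$$1+\frac1{\beta^{\lfloor K/2\rfloor}+\beta^{\lceil K/2\rceil}-2},\qquad K=\left\lfloor\frac{\rho}{2\epsilon}\right\rfloor .$$
The upper bounds come from an objective that gives different radii to the positive and negative terms of the SDU risk.

## 1 INTRODUCTION

It is often easier to learn whether two examples share a class than to learn the class of either. Similar-Dissimilar-Unlabeled (SDU) learning uses such answers by writing the classification risk as a signed combination of expectations over three observable distributions (Bao et al., 2018; Shimada et al., 2021).

Fan et al. (2024) placed an attack inside each term of this combination and developed a fast kernel method for a relaxation of the resulting objective. They motivated the work by suggesting that limited supervision makes SDU learning unusually vulnerable to adversarial samples. Their objective does not itself show such a vulnerability. On clean training data it is unbiased for the supervised robust risk, so weak supervision costs nothing in the large-sample limit.

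However, the training samples may be adversarial too. For labeled data, adversarial training with an enlarged radius handles this case (Tao et al., 2021, 2022). The natural strengthening of Fan et al. would be the same guarantee for SDU data. We show that it is impossible for every algorithm, and we quantify what can be guaranteed instead.

**Table 1:** Ratio between the learner's error at test radius $r$ and the optimal error at radius $\rho$, with unlimited data. Here $\beta$ is the class-prior odds and $\alpha_K$ is defined in Eq. (2).

| Supervision | Training attack | Conditions | Ratio |
|---|---|---|---|
| Labels (Tao et al., 2021, 2022) | $\epsilon$ | $\rho\ge r+2\epsilon$ | $\le1$ |
| SDU (minimax objective of Fan et al., 0-1 loss) | none | $\rho\ge r$ | $\le1$ |
| Pointwise SDU (this work) | $\epsilon$ | $r=0$, $\ell_\infty$, $d\to\infty$ | exactly $\alpha_{\lfloor\rho/2\epsilon\rfloor}$ |
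| SDU with pairs (this work) | $\epsilon$ | $\rho\ge2(r+\epsilon)$ | $\Theta\big(1+\frac{\epsilon}{(\beta-1)\rho}\big)$, and $>1$ |
| SDU with pairs, up to a global sign (this work) | $\epsilon$ | $\rho\ge r+2\epsilon$ | $\le2$ |

This paper makes three contributions.

1. We construct attacks that make different distributions indistinguishable from SDU data. The resulting lower bounds are exact for pointwise learners and tight in order for all learners, under the conditions in Table 1.
2. We give an objective that attains these bounds, with a finite-sample guarantee against attackers who see the whole sample.
3. We show that a new objective is needed. For majority prior at most $3/5$, an arbitrarily small training attack can give error $1$ to every unrestricted minimizer of the 0-1 objective of Fan et al.

## 2 PRELIMINARY

This section fixes the data model and the quantity that we bound.

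### 2.1 Problem Setting of SDU Learning

Fix a norm on $\mathbb R^d$, with closed balls $B(x,a)$. Let $P$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with known prior $\pi_+=P(y=+1)\in(1/2,1)$. Put
$$\pi_-=1-\pi_+,\qquad \pi_c=\pi_+-\pi_-,\qquad \beta=\pi_+/\pi_- .$$
A pair $(x,\hat x,s)$ is generated by drawing $(x,y)$ and $(\hat x,\hat y)$ independently from $P$ and setting $s=y\hat y$. It is similar if $s=+1$ and dissimilar otherwise. Thus
$$\Pr(s=y\mid x,y)=\pi_+ . \tag{1}$$
The clean sample consists of $n$ pairs and $n$ unlabeled points, all independent. For $\epsilon>0$, an *$\epsilon$-attack* knows $P$, sees the sample, and moves each point by at most $\epsilon$. It cannot change $s$.

A general learner sees the whole attacked sample. A *pointwise* learner sees the unlabeled points and, from each pair, only $s$ and the first member. Before the attack, these are independent draws from the pointwise laws $\widetilde p_S,\widetilde p_D,p_U$ of similar, dissimilar and unlabeled points. The objectives of Shimada et al. and Fan et al. are expectations under these three laws. Implementations that reuse both members of a pair are covered by our bounds for general learners.

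### 2.2 Objective of SDU Learning under Attack

For a Borel classifier $f:\mathbb R^d\to\{\pm1\}$ and $a\ge0$, define
$$R_a(f)=P\big(\exists x'\in B(x,a):f(x')\ne y\big),\qquad R_a^*=\inf_fR_a(f).$$
Fix $r,\rho\ge0$. A number $\alpha$ is *achievable* if some learner, possibly randomized, satisfies
$$\limsup_{n\to\infty}\ \sup_{\epsilon\text{-attacks}}\mathbb E\,R_r(\hat f_n)\le\alpha R^*_\rho$$
for every $P$ with prior $\pi_+$. Let $\Lambda$ be the infimum of the achievable numbers, and let $\Lambda_{\rm pt}\ge\Lambda$ be the infimum for pointwise learners. Both are nonincreasing in $\rho$. Finally, put $\alpha_0=\infty$ and
$$\alpha_K=1+\frac1{\beta^{\lfloor K/2\rfloor}+\beta^{\lceil K/2\rceil}-2}\qquad(K\ge1). \tag{2}$$

## 3 PROPOSED METHOD

### 3.1 Adversarial Training for SDU Learning

For a training radius $a$, let $E_y(x)=\max_{x'\in B(x,a)}\mathbf 1[f(x')\ne y]$. With the 0-1 loss, objective (3) of Fan et al. is
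$$\mathcal L(f)=\frac1{\pi_c}\int(\pi_+E_+-\pi_-E_-)\,dW+\frac1{\pi_c}\int(\gamma_1E_--\gamma_2E_+)\,dV. \tag{3}$$
Here $\gamma\in[0,1]$, $\gamma_1=\pi_++\gamma\pi_-$, $\gamma_2=\pi_-+\gamma\pi_+$, and
$$W=(1-\gamma)(\pi_+^2+\pi_-^2)\widetilde p_S+\gamma p_U,\qquad V=2\pi_+\pi_-\widetilde p_D .$$
Enlarging $a$ makes the negative terms more negative. It therefore need not give an upper bound on the risk when the three laws have been perturbed.

### 3.2 A Loss with Two Radii

We enlarge the radius of the positive term and shrink that of the negative term. Set $\operatorname{sgn}(0)=-1$. For every real $a$, define
$$e_a(z,+1)=\mathbf 1[z\le a],\qquad e_a(z,-1)=\mathbf 1[z>-a],\qquad M_a(g)=\mathbb E_P\,e_a(g(x),y).$$
If $g$ is 1-Lipschitz and $a\ge0$, then $R_a(\operatorname{sgn}g)\le M_a(g)$. For example, a nonzero $F$ in the RKHS of $e^{-\sigma\|x-x'\|_2^2}$ gives the score $F/(\sqrt{2\sigma}\|F\|_{\mathcal H})$, which is 1-Lipschitz in $\ell_2$. Our loss is
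$$L_{a,b}(z,s)=\frac{\pi_+e_a(z,s)-\pi_-e_b(z,-s)}{\pi_c}. \tag{4}$$
For $a=b$ it is the unbiased loss of Natarajan et al. (2013) for the noise model (1).

### 3.3 Algorithm

**Algorithm 1** (two-radius SDU training)

**Input:** attacked data $(x_i',s_i)_{i=1}^n$, a finite set $\mathcal G$ of 1-Lipschitz scores, and radii with $\rho\ge r+2\epsilon$.

1. Set $a=r+\epsilon$ and choose one variant.
   - Variant I: $b=-a$, $\;h=2(r+2\epsilon)$, $\;K=\lfloor\rho/(r+2\epsilon)\rfloor$.
   - Variant II: $b=r-\epsilon$, $\;h=4\epsilon$, $\;K=\lfloor(\rho-r)/(2\epsilon)\rfloor$.
2. Set $t_k=(k-\frac{K+1}2)h$ for $k=1,\dots,K$.
3. Choose $\hat g=g-t_k$, with $g\in\mathcal G$, to minimize $\sum_iL_{a,b}(\hat g(x_i'),s_i)$.

**Output:** $\operatorname{sgn}\hat g$.

## 4 OPTIMALITY ANALYSIS

We state the guarantee first and the lower bounds after it. All proofs are in the appendix.

**Theorem 1 (Upper bound).** *Let $\rho\ge r+2\epsilon$. Put $\alpha=\alpha_K$ in Variant I and $\alpha=1+\frac1{K(\beta-1)}$ in Variant II. With probability at least $1-\delta$, simultaneously for all $\epsilon$-attacks,*
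$$R_r(\operatorname{sgn}\hat g)\le\alpha\min_{g\in\mathcal G}M_\rho(g)+\frac1{\pi_c}\sqrt{\frac{2\ln(2K|\mathcal G|/\delta)}n}.$$
*Moreover, $\Lambda_{\rm pt}\le\alpha$ in every norm and dimension.*

**Theorem 2 (Pointwise learners).** *Let $r,\rho\ge0$.*

*(a) In every norm and dimension, $\Lambda_{\rm pt}\ge\alpha_{\lfloor\rho/\epsilon\rfloor}$.*

*(b) For the $\ell_\infty$ norm, let $K=\lfloor\rho/(2\epsilon)\rfloor$, $d>K+2$ and $\tau=((K+2)/d)^{1/3}$. Then*
$$\Lambda_{\rm pt}\ge\frac{1-\tau}{1/\alpha_K+2\tau}.$$
*Part (b) remains true if an oracle replaces the output $f$ by the better of $f$ and $-f$.*

**Corollary 1 (Exact ratio).** *For the $\ell_\infty$ norm and $K=\lfloor\rho/(2\epsilon)\rfloor$, we have $\lim_{d\to\infty}\Lambda_{\rm pt}=\alpha_K$ in each of the following cases:*

- *$r=0$ and $\rho$ is arbitrary;*
- *$r<2\epsilon$ and $\rho\in\{r+2\epsilon,\ r+4\epsilon\}$.*

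**Remark 1.** Take equal training and test budgets, $r=\epsilon$, and the supervised benchmark $\rho=3\epsilon$. The exact ratio in Corollary 1 is then $\pi_+/(\pi_+-\pi_-)$.

**Theorem 3 (All learners).** *Let $r\ge0$ and $K=\lfloor\rho/\epsilon\rfloor\ge1$. In every norm and dimension,*
$$\Lambda\ge\max\left\{\frac1{4(K+1)(\beta-1)},\ \ 1+\frac1{54(\beta^{2K}-1)}\right\}.$$

**Corollary 2.** *In every norm and dimension, $\Lambda>1$ for all $\rho$. If $\rho\ge2(r+\epsilon)$, then*
$$\frac{\epsilon}{8(\beta-1)\rho}\le\Lambda\le\Lambda_{\rm pt}\le1+\frac{8\epsilon}{(\beta-1)\rho}.$$
*If $r\le\epsilon$ and $\rho\ge3\epsilon$, then*
$$\frac1{54(\beta^{2\rho/\epsilon}-1)}\le\Lambda-1\le\Lambda_{\rm pt}-1\le\frac1{\beta^{\rho/(12\epsilon)}-1}.$$

**Remark 2.** For nearly balanced classes, a bounded ratio requires $\rho=\Omega(\epsilon/\pi_c)$. In the bounds of Fan et al., powers of $1/\pi_c$ multiply terms that vanish with more iterations. Here $1/\pi_c$ multiplies the attack radius, and more data or computation cannot remove it.

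Pairs do not improve the order of the ratio in Corollary 2. They do confine the loss, beyond a factor of two, to one bit.

**Theorem 4 (Pairs, up to sign).** *Let $\mathcal G$ be a finite set of 1-Lipschitz scores. Some learner that uses both members of each pair satisfies, with probability at least $1-\delta$ and for all $\epsilon$-attacks,*
$$\min\{R_r(\hat f),R_r(-\hat f)\}\le2\min_{g\in\mathcal G}M_{r+2\epsilon}(g)+\sqrt{\frac{2\ln(2|\mathcal G|/\delta)}n}.$$
*Up to sign, ratio $2$ is therefore achievable for all $\rho\ge r+2\epsilon$ and all priors.*

## 5 EXAMPLES

Table 2 evaluates Eq. (2). The prior $0.7$ is the one used in the experiments of Fan et al.

**Table 2:** The optimal pointwise ratio for $r=0$, the $\ell_\infty$ norm and $d\to\infty$.

| $\rho$ | $2\epsilon$ | $4\epsilon$ | $6\epsilon$ | $8\epsilon$ |
|---|---|---|---|---|
| $\pi_+=0.7$ | 1.75 | 1.38 | 1.17 | 1.11 |
| $\pi_+=0.55$ | 5.50 | 3.25 | 2.40 | 2.01 |

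The mechanism is visible on four equally spaced sites with $\pi_+=0.7$. Give the positive class masses proportional to $(0,4,0,7)$ and the negative class masses proportional to $(7,0,4,0)$. Place the surplus positive mass far away. By Eq. (1), the similar and dissimilar masses on the sites are
$$(2.1,\ 2.8,\ 1.2,\ 4.9)\qquad\text{and}\qquad(4.9,\ 1.2,\ 2.8,\ 2.1).$$
Moving masses $2.8$, $1.2$ and $2.8$ one step to the right turns the second vector into the first. Half-steps therefore erase the class information, although the two largest clusters are three steps apart. The learner loses mass $11$, while a classifier that is correct only at the ends loses mass $8$. The ratio is $11/8=\alpha_2$.

The next example concerns the unrestricted 0-1 objective (3). It makes no claim about the regularized kernel relaxation of that objective.

**Proposition 1.** *Let $\pi_+\le3/5$, $\gamma\in[0,1]$ and $a,\epsilon,\rho>0$. There are a distribution on $\mathbb R$ with $R_\rho^*=0$ and an $\epsilon$-attack such that every minimizer of (3), computed with radius $a$ on the attacked laws, has $R_0(f)=1$.*

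## 6 CONCLUSION

With unlimited data, weak supervision alone and bounded training perturbations alone both allow ratio $1$. Together they do not, and the unavoidable loss is governed by $\beta^{\rho/\epsilon}$. We determined its order for all SDU learners when $\rho\ge2(r+\epsilon)$, and its exact value for pointwise learners in the cases of Corollary 1. The exact constants for learners with pairs, for other norms and for general $r$ remain open. Algorithm 1 searches a finite class, and we do not claim an efficient implementation over an RKHS.

# Supplementary Material

Part A discusses earlier work. Part B proves the upper bound, and Parts C and D prove the lower bounds. Parts E and F prove Theorem 4 and Proposition 1.

## A RELATED WORK

### A.1 Adversarial Training

The closest results are supervised. Tao et al. (2021) bound the clean risk by the adversarial risk on perturbed data. Tao et al. (2022) show that training radius $2\epsilon$ secures test radius $\epsilon$. For a perturbed distribution $P'$, their argument gives
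$$R_r(f;P)\le R_{r+\epsilon}(f;P')\le R_{r+2\epsilon}(f;P),$$
which is the first row of Table 1. Our proof of Theorem 1 uses a signed version of this sandwich.

Later work on kernel adversarial training addresses test attacks (Ribeiro et al., 2025; Yadav et al., 2026). Montasser et al. (2020) and Paleka and Sanyal (2023) combine test attacks with label noise. Blanc (2026) studies optimal error when a fraction of the sample is corrupted. Cheu et al. (2021) show that locally private protocols amplify corruption of a fraction of the users, an effect analogous to Remark 2. To our knowledge, the ratios studied here have not been bounded before.

Several tools are borrowed. Competing with a larger radius is the tolerant model of Ashtiani et al. (2023), and averaging over radii appears in Bhattacharjee et al. (2023). Our offset weights resemble the geometric and truncated Laplace mechanisms of differential privacy (Ghosh et al., 2009; Geng et al., 2020). Moving coupled points to their midpoint is the optimal transport argument of Bhagoji et al. (2019). Hiding one informative coordinate among many is a standard second-moment device.

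### A.2 Similarity Learning

The pointwise risk identities are due to Bao et al. (2018) and Shimada et al. (2021). Bao et al. (2022) show that, on clean data, pairwise error controls classification error up to sign. Theorem 4 adapts their identity to attacked data. They also recover the sign from the class prior. Theorems 3 and 4 together show that this step can be impossible under attack.

## B PROOF OF THEOREM 1

The function $e_a$ is nondecreasing in $a$, and
$$e_a(z',y)\le e_{a+|z-z'|}(z,y),\qquad e_a(z,-y)=1-e_{-a}(z,y).$$
Put $A=a+\epsilon=r+2\epsilon$ and $B=b-\epsilon$. In both variants,
$$b\le r-\epsilon,\qquad |B|\le A,\qquad A-B=h,\qquad |t_k|\le\rho-A.$$
For every 1-Lipschitz $g$ and $\|x'-x\|\le\epsilon$, it follows that
$$L_{r,r}(g(x),s)\le L_{a,b}(g(x'),s)\le L_{A,B}(g(x),s). \tag{5}$$
By Eq. (1) and $\pi_+^2-\pi_-^2=\pi_c$, the mean of $L_{A,B}(z,s)$ given $y$ is
$$\Psi(z,y)=e_A(z,y)+\frac{\pi_-^2}{\pi_c}(e_A-e_B)(z,y)+\frac{\pi_+\pi_-}{\pi_c}(e_A-e_B)(z,-y). \tag{6}$$
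The same calculation gives $\mathbb E\,L_{r,r}(g(x),s)=M_r(g)$.

**Lemma 1.** *There is a probability vector $\lambda$ such that $\sum_{k=1}^K\lambda_k\Psi(z-t_k,y)\le\alpha\,e_\rho(z,y)$ for all $z,y$.*

*Proof.* Suppose $e_\rho(z,y)=0$. Then $e_A(z-t_k,y)=0$ for all $k$. Since $|B|\le A$, we also have $e_B(z-t_k,y)=0$ and $e_B(z-t_k,-y)=1$. Every term in (6) vanishes. It remains to bound the sum by $\alpha$ for arbitrary $z,y$.

The two differences in (6) are the indicators of $(B,A]$ and $(-A,-B]$, in some order. Their coefficients add up to $\pi_-/\pi_c=1/(\beta-1)$.

*Variant II.* Take $\lambda_k=1/K$. Each of the two intervals contains at most one of the points $z-t_k$. The sum is therefore at most $1+1/(K(\beta-1))$.

*Variant I.* Both intervals equal $(-A,A]$. Take
$$\lambda_k=(\alpha_K-1)(\beta-1)\beta^{\min(k-1,\,K-k)}.$$
Summing two geometric series gives $\sum_k\lambda_k=1$. Since $\lambda_{k+1}-\lambda_k\le(\beta-1)\lambda_k$, we have
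$$\frac{\lambda_j}{\beta-1}\le\alpha_K-1+\sum_{k<j}\lambda_k. \tag{7}$$
The intervals $(t_j-A,t_j+A]$ are disjoint and consecutive. If $z$ lies in none of them, the sum is at most $1$. If $z$ lies in the $j$-th and $y=+1$, the sum equals
$$\sum_{k\ge j}\lambda_k+\frac{\lambda_j}{\beta-1},$$
which is at most $\alpha_K$ by (7). For $y=-1$, the first sum runs over $k\le j$, and the symmetry of $\lambda$ gives the same bound. ∎

**Lemma 2.** *There is a countable set of 1-Lipschitz functions on which $\inf_gM_\rho(g)=R_\rho^*$ for every $P$.*

*Proof.* Use the rational constants and the functions $\operatorname{dist}(\cdot,F)-c$, where $F\subset\mathbb Q^d$ is finite and nonempty and $c\in\mathbb Q$. The inequality $\ge$ follows from $R_\rho(\operatorname{sgn}g)\le M_\rho(g)$.

For the converse, fix $f$ and $\eta>0$. The sets $\{x:f\equiv y\text{ on }B(x,\rho)\}$ are coanalytic, hence universally measurable. By inner regularity, they contain compact sets $C_y$ with $P(x\in C_y)\ge1-R_\rho(f)-\eta$. If one of these is empty, a constant function has $M_\rho\le R_\rho(f)+\eta$.

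Otherwise, $\rho$-balls centered in $C_+$ are disjoint from those centered in $C_-$. By compactness, $\operatorname{dist}(C_+,C_-)=2\rho+4\zeta$ with $\zeta>0$. Choose $F$ within Hausdorff distance $\zeta$ of $C_-$, and choose $c\in(\rho+\zeta,\rho+3\zeta)$. Then $g=\operatorname{dist}(\cdot,F)-c$ exceeds $\rho$ on $C_+$ and is below $-\rho$ on $C_-$. Hence $M_\rho(g)\le R_\rho(f)+\eta$. ∎

*Proof of Theorem 1.* The loss (4) takes values in an interval of length $1/\pi_c$. Put
$$\xi=\frac1{\pi_c}\sqrt{\frac{\ln(2K|\mathcal G|/\delta)}{2n}}.$$
Apply Hoeffding's inequality to the clean sample and take a union bound over all shifted scores. With probability at least $1-\delta$, every empirical mean of $L_{r,r}$ is at least its expectation minus $\xi$, and every empirical mean of $L_{A,B}$ is at most its expectation plus $\xi$.

On this event, (5), the optimality of $\hat g$ and Lemma 1 give, for every attack and every $g\in\mathcal G$,
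$$M_r(\hat g)\le\min_k\mathbb E\,\Psi(g(x)-t_k,y)+2\xi\le\alpha M_\rho(g)+2\xi .$$
This proves the first claim. For the second, let $\mathcal G$ consist of the first $n$ functions of Lemma 2 and take $\delta=1/n$. ∎

## C PROOF OF THEOREM 2

All lower bounds use the following observation.

**Lemma 3.** *Suppose $P_1,\dots,P_J$ have prior $\pi_+$ and admit $\epsilon$-attacks under which the learner's input has the same law, for every $n$. Suppose also that $R_\rho^*(P_i)\le v$ for all $i$, and that $\frac1J\sum_iR_0(f;P_i)\ge u$ for all $f$. Then every achievable $\alpha$ satisfies $\alpha v\ge u$.*

*Proof.* The law of $\hat f_n$ does not depend on $i$. Since $R_r\ge R_0$, we get $\frac1J\sum_i\mathbb E\,R_r(\hat f_n;P_i)\ge u$ for all $n$. Now take the limit superior. ∎

### C.1 The Chain

**Lemma 4.** *Let $K\ge0$ be an integer, $\theta>1$ and $h>0$. Define sites $z_k=(k-\frac{K+1}2)h$ for $0\le k\le K+1$, and put*
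$$\kappa_+=\frac\theta{1+\theta},\qquad\kappa_-=\frac1{1+\theta},\qquad Z=\theta^{\lfloor K/2\rfloor}+\theta^{\lceil K/2\rceil}-1.$$
*There are probability measures $\mu_\pm$ on the sites and a finitely supported random pair $(C,\Delta)$, with $\Delta\in\{0,h/2\}$, such that:*

*(i) $\mu_+(z\ne z_{K+1})+\mu_-(z\ne z_0)=1-1/Z$;*

*(ii) for $s=\pm1$, the variable $C+s\Delta$ has law $\nu_s=\kappa_+\mu_s+\kappa_-\mu_{-s}$.*

*Proof.* Let $m=\lfloor K/2\rfloor$. Put $\varphi_k=\theta^{|k-m|}$ for $0\le k\le K$, and $\varphi_{-1}=\varphi_{K+1}=0$. Define
$$\sigma_k=\varphi_{k-1}-\varphi_k,\qquad \mu_\pm(z_k)=\max(\pm\sigma_k,0)/Z .$$
The number $\sigma_k$ is positive for $1\le k\le m$ and for $k=K+1$, and negative otherwise. By telescoping, both measures have mass $1$. Also,
$$\mu_+(z_{K+1})+\mu_-(z_0)=(\theta^{K-m}+\theta^m)/Z=1+1/Z,$$
which proves (i).

Let $c=(\kappa_+-\kappa_-)/Z$. Then $\nu_+(z_k)-\nu_-(z_k)=c\varphi_{k-1}-c\varphi_k$. So $\nu_-$ becomes $\nu_+$ if we move mass $c\varphi_k$ from $z_k$ to $z_{k+1}$ for each $0\le k\le K$. That mass is available, because
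$$\nu_-(z_k)=\begin{cases}\kappa_+\varphi_0/Z\ \ge\ c\varphi_0,&k=0,\\ \kappa_-(\theta-1)\varphi_k/Z=c\varphi_k,&1\le k\le m,\\ \kappa_+(1-1/\theta)\varphi_k/Z=c\varphi_k,&m<k\le K.\end{cases}$$
We obtain a coupling $U_\pm\sim\nu_\pm$ with $U_+-U_-\in\{0,h\}$. Set $C=(U_++U_-)/2$ and $\Delta=(U_+-U_-)/2$. ∎

For $\theta=\beta$, the quantity in (i) equals $1/\alpha_K$.

### C.2 Proof of Part (a)

We build a family with parameters $t\in(0,1]$ and $\theta>1$, which Part D also uses. Apply Lemma 4 with $K=\lfloor\rho/\epsilon\rfloor$ and $h=2\epsilon$. Identify $\mathbb R$ with the line spanned by a unit vector. The end sites are $2(K+1)\epsilon>2\rho$ apart. Choose $x_*$ at distance more than $2\rho$ from all sites.

For $\omega=\pm1$, let $P_\omega$ give class $y$ the measure
$$t\pi_-\,\mu_{\omega y}+(\pi_y-t\pi_-)\,\delta_{x_*}. \tag{8}$$
Predict $\omega$ on $B(z_{K+1},\rho)$, $-\omega$ on $B(z_0,\rho)$, and $+1$ elsewhere. By Lemma 4(i),
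$$R_\rho^*(P_\omega)\le(1-t)\pi_-+t\pi_-(1-1/Z)=\pi_-(1-t/Z). \tag{9}$$
Every classifier loses at least $(1-t)\pi_-$ at $x_*$. The chain has mass $2t\pi_-$, and its labels are reversed between the two distributions. Therefore
$$\tfrac12\sum_\omega R_0(f;P_\omega)\ge\pi_- . \tag{10}$$

Now take $t=1$ and $\theta=\beta$. Given that $x$ lies on the chain, $y$ is uniform. By Eq. (1), $s$ is then uniform, and $x$ given $s$ has law $\nu_{\omega s}$. The attacker draws $(C,\Delta)$ conditionally on $C+\omega s\Delta=x$ and reports $C$. This moves $x$ by at most $\epsilon$, and the law of $(C,s)$ does not depend on $\omega$.

Records at $x_*$ and unlabeled points already have laws independent of $\omega$. Lemma 3 with (9) and (10) gives $\Lambda_{\rm pt}\ge\alpha_K$. ∎

### C.3 Proof of Part (b)

In $\ell_\infty$ the attacker can double the spacing. It removes half of the signal from the informative coordinate and plants that half in every other coordinate.

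**Step 1: The distributions.** Apply Lemma 4 with $K=\lfloor\rho/(2\epsilon)\rfloor$, $h=4\epsilon$ and $\theta=\beta$. Then $z_{K+1}=-z_0>\rho$. Let $\upsilon$ be uniform on the sites and put $\tilde\mu_y=(1-\tau)\mu_y+\tau\upsilon$.

With probability $\tau$, replace $(C,\Delta)$ by $(U,0)$ with $U\sim\upsilon$. After this change, $C+s\Delta$ has law $\pi_+\tilde\mu_s+\pi_-\tilde\mu_{-s}$. The law $\chi$ of $C$ gives mass at least $\tau/(K+2)$ to every site.

For $i\in\{1,\dots,d\}$, define $P_i$ as follows.

- With probability $\pi_c$, output $x_*=2z_{K+1}(1,\dots,1)$ with label $+1$.
- With probability $2\pi_-$, draw $y$ uniformly. Then draw the coordinates independently, with $x_i\sim\tilde\mu_y$ and $x_j\sim\chi$ for $j\ne i$.

The prior is $\pi_+$. The classifier $\operatorname{sgn}(x_i)$ and Lemma 4(i) give
$$R_\rho^*(P_i)\le\pi_-(1/\alpha_K+2\tau).$$

**Step 2: The attack.** Leave $x_*$ in place. On the other branch $s$ is uniform, and $x$ can be represented as
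$$x_j=C_j+s\Delta_j\mathbf 1[j=i],$$
where the $(C_j,\Delta_j)$ are independent copies of $(C,\Delta)$, independent of $s$. The attacker draws these variables from their conditional law given $(x,s)$ and reports
$$x_j'=C_j+s\Delta_j/2\qquad(j=1,\dots,d).$$
Each coordinate moves by $\Delta_j/2\le\epsilon$, and the law of $(x',s)$ does not depend on $i$. For an unlabeled point, the attacker first draws $s$ from its conditional law given $x$ and then does the same.

**Step 3: The error.** On the support of $\chi$, put $D=(\tilde\mu_+-\tilde\mu_-)/\chi$. Let $X\sim\chi^{\otimes d}$. The variables $D(X_i)$ are independent and centered, and
$$\mathbb E\,D(X_i)^2\le\frac{K+2}\tau\sum_k\big(\tilde\mu_+(z_k)-\tilde\mu_-(z_k)\big)^2\le\frac{2(K+2)}\tau .$$
Ignoring the error at $x_*$, we have for either choice of sign
$$R_0(\pm f;P_i)\ge\pi_-\Big(1-\tfrac12\big|\mathbb E[f(X)D(X_i)]\big|\Big).$$
Since $\mathbb E f(X)^2=1$, the inequalities of Cauchy–Schwarz and Bessel give
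$$\frac1d\sum_i\big|\mathbb E[f(X)D(X_i)]\big|\le\sqrt{\frac{2(K+2)}{\tau d}}=\sqrt2\,\tau .$$
The average error is thus at least $\pi_-(1-\tau)$, even if the sign is chosen separately for each $i$. The argument of Lemma 3 completes the proof. ∎

### C.4 Proof of Corollary 1

Theorem 2(b) gives $\liminf_d\Lambda_{\rm pt}\ge\alpha_K$, which also settles $K=0$. For $r=0$ and $K\ge1$, Variant I gives the matching upper bound. In the second case, $K\in\{1,2\}$ equals the parameter of Variant II, and $\alpha_K=1+1/(K(\beta-1))$ for these two values. ∎

## D PROOF OF THEOREM 3

We must now match the joint laws of the pairs. Throughout, $K=\lfloor\rho/\epsilon\rfloor\ge1$ and the sites are $2\epsilon$ apart.

### D.1 The Ratio Always Exceeds One

Use the family (8) with
$$t=\frac1{2+K\ln\beta},\qquad\theta=\frac{\beta-t}{1-t}.$$
Then $\theta$ is the odds of a positive label at $x_*$. There are three kinds of pairs.

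- If both members are at $x_*$, the law of the record does not depend on $\omega$.
- If both members are on the chain, changing $\omega$ reverses both labels and preserves $s$.
- If exactly one member is on the chain, its partner is positive with probability $\kappa_+$. So $s$ is uniform, and the chain point has law $\nu_{\omega s}$ given $s$. The attacker moves it to $C$, as in Part C.2.

Unlabeled points need no attack. Thus the law of the whole attacked sample is independent of $\omega$. Lemma 3 with (9) and (10) gives $\Lambda\ge1/(1-t/Z)\ge1+t/Z$.

To estimate this, note that
$$\frac\theta\beta=1+\frac{1-1/\beta}{1+K\ln\beta}\le1+\frac1K .$$
Since $(\theta^{\lfloor K/2\rfloor}-1)(\theta^{\lceil K/2\rceil}-1)\ge0$, we have $Z\le\theta^K\le e\beta^K$. Also $1/t\le2\beta^K$. Therefore
$$\Lambda\ge1+\frac1{6\beta^{2K}}. \tag{11}$$

### D.2 Nearly Balanced Classes

We prove
$$\Lambda\ge\frac{\pi_-}{4(K+1)\pi_c}=\frac1{4(K+1)(\beta-1)}. \tag{12}$$
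By (11), we may assume $\pi_-\ge4(K+1)\pi_c$.

**Step 1: The distributions.** Name the sites $0,\dots,N$, where $N=K+1$, and let $u$ be counting measure on them. Put $w=2\pi_c$ and $c_\pm=\pi_\pm-(K+2)w$. Then $c_-\ge2K\pi_c$ and $c_+=c_-+\pi_c\le3c_-$.

Let $P$ have positive class measure $c_+\delta_N+wu$ and negative class measure $c_-\delta_0+wu$. Obtain $P'$ by exchanging sites $0$ and $N$. Predicting the majority label on the $\rho$-ball around each end gives, for both distributions,
$$R_\rho^*\le2w(K+1)=4(K+1)\pi_c .$$
In the mixture $(P+P')/2$, the positive mass is at least the negative mass at every site. Every classifier therefore has average error at least $\pi_-$.

**Step 2: A routing criterion.** Equip pairs of points with the maximum of the two norms. Suppose two finitely supported measures satisfy
$$\mu-\mu'=\sum_jq_j(\delta_{v_j}-\delta_{v_j'}),\qquad q_j\ge0,\qquad\|v_j-v_j'\|\le2\epsilon,\qquad\sum_jq_j\delta_{v_j}\le\mu .$$
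Then $\mu-\sum_jq_j\delta_{v_j}=\mu'-\sum_jq_j\delta_{v_j'}\ge0$. Moving each mass $q_j$ to the midpoint of $v_j$ and $v_j'$ turns both measures into the same one, with displacement at most $\epsilon$.

It therefore suffices to route $\mu-\mu'$ along grid paths so that the mass leaving each vertex is at most its mass under $\mu$.

**Step 3: The routes.** Put
$$H=c_+\delta_N+c_-\delta_0,\qquad T_1=w(H\otimes u+u\otimes H),\qquad T_2=2w^2\,u\otimes u.$$
Under $P$, the measures of unlabeled points, dissimilar pairs and similar pairs are
$$\begin{aligned}Q_U&=H+2wu,\\ Q_D&=c_+c_-(\delta_{(N,0)}+\delta_{(0,N)})+T_1+T_2,\\ Q_S&=c_+^2\delta_{(N,N)}+c_-^2\delta_{(0,0)}+T_1+T_2 .\end{aligned}$$
Primes denote the same measures under $P'$.

*Unlabeled points.* We have $Q_U-Q_U'=\pi_c(\delta_N-\delta_0)$. Route this along the line. Each site sends at most $\pi_c\le2w$.

*Dissimilar pairs.* We have
$$Q_D-Q_D'=w\pi_c\big[(\delta_N-\delta_0)\otimes u+u\otimes(\delta_N-\delta_0)\big].$$
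Route $w\pi_c$ along every row and every column. Each vertex sends at most $2w\pi_c\le2w^2$, which $T_2$ supplies.

*Similar pairs.* The difference $Q_S-Q_S'$ consists of the preceding term, again supplied by $T_2$, and the term
$$(c_+^2-c_-^2)(\delta_{(N,N)}-\delta_{(0,0)}).$$
Its coefficient is $\pi_c(c_++c_-)\le2wc_-$. Route half of it along each of the two boundary paths of the square. The vertex $(N,N)$ sends at most $2wc_-$, and every other boundary vertex sends at most $wc_-$. The measure $T_1$ supplies these amounts.

The attacked samples thus have the same law, and Lemma 3 gives (12).

### D.3 Combining the Bounds

Write $q=(K+1)(\beta-1)$. Then $q\le2K(\beta-1)\le\beta^{2K}-1$.

If $q\le1/8$, then (12) gives
$$\Lambda-1\ge\frac1{4q}-1\ge\frac1{8q}\ge\frac1{8(\beta^{2K}-1)}.$$
If $q>1/8$, then $\beta^{2K}\le9(\beta^{2K}-1)$, and (11) gives $\Lambda-1\ge1/(54(\beta^{2K}-1))$. ∎

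### D.4 Proof of Corollary 2

Theorem 3 and monotonicity in $\rho$ give $\Lambda>1$. The two lower bounds follow from $K+1\le2\rho/\epsilon$ and $K\le\rho/\epsilon$.

If $\rho\ge2(r+\epsilon)$, then $\lfloor(\rho-r)/(2\epsilon)\rfloor\ge\rho/(8\epsilon)$, and Variant II gives the first upper bound. If $r\le\epsilon$ and $\rho\ge3\epsilon$, then $J=\lfloor\rho/(r+2\epsilon)\rfloor\ge\rho/(6\epsilon)$. Variant I and $\alpha_J-1\le1/(\beta^{J/2}-1)$ give the second. ∎

## E PROOF OF THEOREM 4

For $a\ge0$, call a pair *$a$-consistent* with $g$ if some signs $v,\hat v$ with $v\hat v=s$ satisfy $e_a(g(x),v)=e_a(g(\hat x),\hat v)=0$. The learner picks $\hat g\in\mathcal G$ with the most $(r+\epsilon)$-consistent attacked pairs and outputs $\hat f=\operatorname{sgn}\hat g$.

Put
$$p_a(g)=P(e_a(g(x),y)=0),\qquad q_a(g)=P(e_a(g(x),-y)=0).$$
These two events are disjoint. Since $(v,\hat v)=\pm(y,\hat y)$, a clean pair is $a$-consistent with probability $p_a^2+q_a^2$.

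Clean $(r+2\epsilon)$-consistency implies attacked $(r+\epsilon)$-consistency, which implies clean $r$-consistency. Let $\xi=\sqrt{\ln(2|\mathcal G|/\delta)/(2n)}$. By Hoeffding's inequality, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$p_r(\hat g)^2+q_r(\hat g)^2\ge p_{r+2\epsilon}(g)^2-2\xi\ge1-2M_{r+2\epsilon}(g)-2\xi .$$
The left side is at most $\max\{p_r(\hat g),q_r(\hat g)\}$, because $p_r+q_r\le1$. Finally, $R_r(\hat f)\le1-p_r(\hat g)$ and $R_r(-\hat f)\le1-q_r(\hat g)$. The claim about the ratio follows from Lemma 2, as in Part B. ∎

## F PROOF OF PROPOSITION 1

Let $\eta=\min(\epsilon,a)$. Put the two classes at atoms $x_+$ and $x_-$ more than $2(\rho+a+\eta)$ apart, so that $R_\rho^*=0$. The masses of $(W,V)$ are $(\pi_+\gamma_1,\ \pi_+\pi_-)$ at $x_+$ and $(\pi_-\gamma_2,\ \pi_+\pi_-)$ at $x_-$.

At $x_+$, the attacker moves each similar or unlabeled point by $\pm\eta$, with a uniformly random sign. At $x_-$, it does the same to the dissimilar points. Objective (3) takes finitely many values and splits into two independent parts, one for each atom.

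At either atom, write $E_y$ for the value at the atom and $\bar E_y$ for the average over its two displaced copies. The two displaced balls contain the atom and together cover the central ball. Hence $\bar E_y\ge E_y/2$. Up to positive factors, the two parts are
$$\begin{aligned}J_+&=\gamma_1(\pi_+\bar E_+-\pi_-\bar E_-)+\pi_-(\gamma_1E_--\gamma_2E_+),\\ J_-&=\gamma_2(\pi_+E_+-\pi_-E_-)+\pi_+(\gamma_1\bar E_--\gamma_2\bar E_+).\end{aligned}$$

If $f(x_y)=y$, then $E_{-y}=\bar E_{-y}=1$ at that atom, so
$$J_y=\gamma_1\pi_+\bar E_y-\gamma_2\pi_-E_y\ge\min\{0,\ \gamma_1\pi_+/2-\gamma_2\pi_-\}. \tag{13}$$

Now let $f=-y$ on $B(x_y,a)$ and $f=y$ on the rest of $B(x_y,a+\eta)$. Then $E_y=\bar E_+=\bar E_-=1$ and $E_{-y}=0$. This gives
$$J_+=\gamma_1\pi_c-\gamma_2\pi_-,\qquad J_-=(1-\gamma)\pi_+\pi_c-\gamma_2\pi_-\le\gamma_1\pi_c-\gamma_2\pi_- .$$
For $\pi_+\le3/5$ we have $\pi_c\le1/5<\pi_+/2$. Also $\gamma_2/\gamma_1\ge\pi_-/\pi_+\ge2/3$, so $\gamma_2\pi_-\ge\frac4{15}\gamma_1>\gamma_1\pi_c$. Both values are therefore strictly below the bound in (13), and every minimizer misclassifies both atoms. ∎
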